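# SAGA Beyond the Step Size 1/L: The Lasso Takes min{√r, (p/n)^{1/3}} Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

SAGA converges linearly on the high-dimensional Lasso under restricted strong convexity. The known guarantee uses a step size of order $1/L$, where $L$ grows like the dimension $p$, and so it costs about $p/n$ passes over the $n$ samples. We determine the cost of the same algorithm at its best constant step size. Take an isotropic Gaussian design, an $r$-sparse signal with $r$ somewhat below $\sqrt n$, and a side constraint whose radius is a constant multiple of the signal's $\ell_1$ norm. The cost is then $\min\{\sqrt r,(p/n)^{1/3}\}$ passes, up to logarithmic factors. The upper bound uses steps that can exceed $2/L$ by a polynomial factor, and its $\sqrt r$ part holds for every well-conditioned covariance. The lower bound holds for every constant step size.

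## 1 Introduction

Our subject is the Lasso with a side constraint, written as a finite sum:

$$\min_{\|\theta\|_1\le\rho}\ f(\theta)+\lambda\|\theta\|_1,\qquad f=\frac1n\sum_{j=1}^n f_j,\qquad f_j(\theta)=\tfrac12(\langle x_j,\theta\rangle-y_j)^2. \tag{1}$$

Qu, Li and Xu [1] proved that SAGA [2] converges linearly on (1), up to a statistical tolerance, under restricted strong convexity (RSC). Their step size is $1/(9L)$ with $L=\max_j\|x_j\|_2^2$. For a Gaussian design $L$ is of order $p$, so the guarantee is about $p/n$ passes.

Two features of that paper suggest that this is not the true cost.

- It stresses that SAGA is faster when the true parameter is sparser. Once $n\gg r\log p$, however, the sparsity $r$ changes its rate by only a constant factor.
- Its Lasso experiments have $p=5000$ and unit-variance features, and the step size is tuned on a grid that ends at $2^{-11}$. Every step size on that grid exceeds $2/L$.

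We therefore ask how many passes the algorithm of [1] needs when its step size is chosen as well as possible. In the regime described in Section 2, the answer is

$$N_*=\min\{\sqrt r,\ (p/n)^{1/3}\}.$$

| Method | Passes, up to logarithms |
|---|---|
| SAGA with step size $1/(9L)$ [1] | $p/n$ |
| SAGA with the best constant step size (this paper) | $N_*$, upper and lower bound |
| Batch composite gradient method [3] | $1$ |

The following heuristic explains the exponents. Suppose the true coefficients are $\pm1$, the step size is $\gamma$, and the iterate moves a distance $u$ per pass. The stale gradient table then puts noise of size $u$ into each of the $p$ coordinates. This noise fills the $\ell_1$ ball, and the projection responds by raising the soft threshold by about $\min\{u,\gamma pu^2/\rho\}$.

The true coordinates can grow only while this extra threshold is $O(1)$. We also have $u\lesssim\gamma n\sqrt r$. For $\rho\asymp r$, the best $\gamma$ gives $u\asymp\sqrt r/N_*$, and the distance to be covered is $\sqrt r$. The side constraint thus controls the speed, although it is inactive at the solution.

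### 1.1 Related work

The side constraint and the notion of restricted smoothness come from the batch analysis of Agarwal, Negahban and Wainwright [3]. The analysis of SAGA in [1] uses the global constant $L$ instead. So do the accelerated methods of Tang et al. [4], whose square-root dependence on the condition number corresponds here to $\sqrt{p/n}$ passes.

Poon, Liang and Schönlieb [5] show that SAGA eventually identifies the support, after which it can adapt to local parameters. Their global phase uses the step size $1/(3L)$. Other works avoid $L$ by changing the algorithm, through hard thresholding [6, 7] or mirror descent [8]. We keep the algorithm unchanged and use a large step from the first iteration. Oracle lower bounds for finite sums [9] use adversarial functions and do not apply to a random Lasso instance.

We borrow several tools. The device of conditioning on every table entry being refreshed within a fixed window appears in Zhu, Heath and Mitra [10]. We also use Mendelson's small-ball argument [11], a sorted $\ell_1$ norm as in [12], and the standard Lasso estimates [13].

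## 2 Preliminaries

### 2.1 Model and notation

The rows $x_j$ of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$ vectors, with $\sigma I\preceq\Sigma\preceq I$. The response is $y=X\theta^*+\xi$, where $\xi\sim N(0,\varsigma^2I)$ is independent of $X$. We write $\|\cdot\|$ for the Euclidean norm and $\hat\theta$ for a minimizer of (1).

The vector $\theta^*$ has at most $r$ nonzero entries, and we choose units so that $\|\theta^*\|\le\sqrt r$. Put $\ell=\log p$ and $\omega=\rho/\sqrt n$. Throughout, $n$ is sufficiently large and

$$p\ge n,\qquad 1\le r\le\rho\le\sqrt n/\ell^5. \tag{2}$$

The symbols $c$, $C$ and $\lesssim$ involve constants that depend only on $\sigma$ in the upper bound, and only on $\rho/r$ in the lower bound. Terms $o(1)$ vanish uniformly as $n\to\infty$.

### 2.2 Restricted strong convexity and smoothness

Lemma 1 shows that, with high probability and for some $\tau\asymp\ell^2/n$,

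$$\Big|\tfrac1n\|Xw\|^2-w^\top\Sigma w\Big|\le2\sqrt\tau\,\|w\|\|w\|_1+\tau\|w\|_1^2\quad\text{for all }w. \tag{3}$$

The lower side of (3) gives RSC, and the upper side gives restricted smoothness. In particular, feasible points $\theta,\theta'$ satisfy

$$\|X(\theta-\theta')\|/\sqrt n\le\|\theta-\theta'\|+C\ell\omega. \tag{4}$$

### 2.3 The algorithm

We use Algorithm 1 of [1], started from $\theta^0=\phi_1^0=\dots=\phi_n^0=0$. A pass means $n$ iterations.

> **SAGA.** For $k=0,1,\dots$:
>
> 1. Draw $j_k$ uniformly. Put $u_k=\langle x_{j_k},\theta^k-\phi^k_{j_k}\rangle$, $\ \bar v_k=\frac1n\sum_j\nabla f_j(\phi_j^k)$ and $v_k=u_kx_{j_k}+\bar v_k$.
> 2. Set $\theta^{k+1}=\arg\min_{\|\theta\|_1\le\rho}\frac12\|\theta-\theta^k+\gamma v_k\|^2+\gamma\lambda\|\theta\|_1$.
> 3. Set $\phi^{k+1}_{j_k}=\theta^k$ and keep the other entries.

Step 2 is soft thresholding at a level $\gamma\Lambda_k$, where $\Lambda_k=\lambda+\nu_k$. The multiplier $\nu_k\ge0$ vanishes unless $\|\theta^{k+1}\|_1=\rho$. Thus

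$$d_k:=\theta^{k+1}-\theta^k=-\gamma(v_k+\Lambda_kg^{k+1}),\qquad g^{k+1}\in\partial\|\theta^{k+1}\|_1. \tag{5}$$

Let $\mathbb E_k$ denote expectation over $j_k$ given the past. We write $U_k^2=\mathbb E_ku_k^2$ and

$$e_k=v_k-\nabla f(\theta^k)=u_kx_{j_k}-\mathbb E_k[u_kx_{j_k}].$$

## 3 Main result

### 3.1 Convergence with a large step size

**Theorem 1.** *There is a constant $C_1=C_1(\sigma)\ge6$ with the following property. Suppose $\rho\ge C_1r$ and $\ell^2(\varsigma+\sqrt r)/\sqrt n\le\lambda\le1$. Take $\gamma=1/(nN\ell^5)$ in one of two cases:*

*(a) $\Sigma$ is arbitrary, $N=\sqrt r$, and $\delta=\sqrt r\lambda/\ell+\ell^4\sqrt r\,\omega$;*

*(b) $\Sigma=I$, $N=(p/n)^{1/3}\le\sqrt r$, and $\delta=\sqrt r\lambda/\ell+\ell^4\omega\,(1+N^2\omega/\sqrt r)$.*

*Then, with probability at least $1-2/p$ over the data and the indices,*

$$\|\theta^k-\hat\theta\|\le C\sqrt r\,e^{-c\gamma k}+2\delta\qquad\text{for all }k\le p^2.$$

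We comment on the statement.

- The error is $O(\delta)$ after $O(N\ell^6)$ passes. In case (a) the dimension enters only through $\log p$.
- The product $\gamma L$ is of order $p/(nN\ell^5)$. In case (b) this equals $(p/n)^{2/3}/\ell^5$.
- The statistical error $\|\hat\theta-\theta^*\|$ is $O(\sqrt r\lambda)$, and $\delta=o(\sqrt r\lambda)$ whenever $\lambda\ge\ell^5\omega$.
- In case (b) with $\rho\asymp r\le n^{1/3}$, the weaker condition $\lambda\ge\ell^5\sqrt{r/n}$ gives the same conclusion. Up to logarithms, this admits the usual choice of $\lambda$ when $\|\theta^*\|/\varsigma$ is bounded.

### 3.2 A lower bound for every step size

The lower bound uses the signals of the Lasso experiments in [1].

**Theorem 2.** *Fix $\kappa\ge1$. Let $\Sigma=I$, $\rho=\kappa r$ and $\varsigma\le\sqrt n/\ell$. Let $\theta^*$ have exactly $r\ge\ell^2$ nonzero entries, each equal to $\pm1$. With probability at least $1-2/p$, the data have the following property. For every $\gamma>0$, every $\lambda\in[0,1]$ and every integer $K$ with $3n\le K\le c\,nN_*$,*

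$$\frac1{3n}\sum_{k=K-3n}^{K-1}\mathbb P\Big(\|\theta^k-\theta^*\|>\frac{\|\theta^*\|}{5000}\Big)\ge\frac1{20},$$

*where $\mathbb P$ refers to the indices.*

- No logarithmic factor is lost.
- Some averaging over $k$ is needed, because a single iterate can be accurate early on. For example, with $\gamma=1$ the first iteration is an exact batch step.
- Lemma 9(ii) also shows that step sizes $O(1/L)$ need $\Omega(p/n)$ passes. The bound of [1] is therefore essentially tight for the step size used there.

### 3.3 The number of passes

Say that SAGA *settles after $P$ passes* if, with probability at least $0.99$ over the indices, $\|\theta^k-\hat\theta\|\le\sqrt r\lambda$ for all $Pn\le k<(P+3)n$.

**Corollary 1.** *In the setting of Theorem 2, let $\kappa\ge C_1$ and $\ell^5(\varsigma+\rho)/\sqrt n\le\lambda\le1/\ell$. Let $P_*$ be the least integer $P$ such that SAGA settles after $P$ passes for some constant step size. With probability $1-O(1/p)$ over the data,*

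$$cN_*-3\le P_*\le C\ell^6N_*.$$

## 4 Conclusion and future work

At its best constant step size, SAGA solves the side-constrained Gaussian Lasso in $\min\{\sqrt r,(p/n)^{1/3}\}$ passes, up to logarithms. When $r$ and $p/n$ grow polynomially, this is polynomially better than the earlier guarantee and polynomially worse than the batch method.

The result has limits. It needs $r$ below $\sqrt n$, and its tolerance is coarser than that of [1]. It is asymptotic and does not cover the problem sizes in the experiments of [1]. We do not know whether the cube-root bound holds for correlated designs, or what the cost is when $\rho\gg r$.

## A Proofs

### A.1 The design

Write $\hat\Sigma=X^\top X/n$ and $E=\hat\Sigma-\Sigma$.

**Lemma 1.** *With probability at least $1-1/p$, the following hold.*

*(i) The entries of $X$ are $O(\sqrt\ell)$, those of $E$ are $O(\sqrt{\ell/n})$, and those of $X^\top\xi/n$ are $O(\varsigma\sqrt{\ell/n})$.*

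*(ii) With $\tau=C\ell^2/n$, every $w$ admits a decomposition $Ew=\alpha+\beta$ such that*

$$\|\alpha\|_\infty\le\sqrt\tau\|w\|+\tau\|w\|_1,\qquad\|\beta\|\le\sqrt\tau\|w\|_1.$$

*Proof.* A fixed $m\times m$ principal submatrix of $E$ has norm $O(\sqrt{(m+x)/n}+(m+x)/n)$ with probability at least $1-2e^{-x}$ [14, Theorem 4.6.1]. By a union bound, all principal submatrices have norm $O(\sqrt{m\ell/n}+m\ell/n)$, where $m$ is their size. Together with Gaussian tail bounds this gives (i).

Let $z$ and $w$ be unit vectors that are $s$-sparse and $t$-sparse. Then

$$|z^\top Ew|\lesssim\sqrt{s\ell/n}+\sqrt{t\ell/n}+\sqrt{st}\,\ell/n.$$

For $(s+t)\ell\le n$ this follows from the submatrix bound. Otherwise it follows from $|z^\top\hat\Sigma w|\le\|Xz\|\|Xw\|/n$ and the submatrix bound for each factor.

Split a general $w$ into pieces $w_a$, where $w_a$ keeps the entries ranked $2^a,\dots,2^{a+1}-1$ in magnitude. Then $\sum_a\|w_a\|\lesssim\sqrt\ell\|w\|$ and $\sum_a2^{a/2}\|w_a\|\le2\|w\|_1$. Splitting $z$ in the same way gives

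$$z^\top Ew\le\|z\|_1\big(\sqrt\tau\|w\|+\tau\|w\|_1\big)+\|z\|\sqrt\tau\|w\|_1.$$

As a function of $z$, the right side is the support function of the sum of an $\ell_\infty$ ball and an $\ell_2$ ball. This proves (ii). ∎

We condition on this event from now on. It implies (3), (4) and

$$\|e_k\|_\infty\lesssim\sqrt\ell\,(|u_k|+U_k)\lesssim\ell\rho. \tag{6}$$

### A.2 SAGA with a large step size

Assume the hypotheses of Theorem 1. The proof closes a loop of three estimates: the noise is bounded by the movement of the iterate (Lemma 4), the multiplier by the noise (Lemma 5), and the movement by the multiplier (Lemma 7).

**Lemma 2.** *We have $\|\hat\theta\|_1\le\rho/2$ and $\|\hat\theta-\theta^*\|\lesssim\sqrt r\lambda$. Moreover, $\nabla f(\hat\theta)=-\lambda\hat g$ for some $\hat g\in\partial\|\hat\theta\|_1$, and the set $S=\{i:|\hat g_i|>1/2\}$ has $O(r)$ elements.*

*Proof.* Put $w=\hat\theta-\theta^*$. Since $\|X^\top\xi/n\|_\infty=o(\lambda)$, optimality gives

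$$\|Xw\|^2/(2n)\le\tfrac\lambda2\|w\|_1+\lambda(\|\theta^*\|_1-\|\hat\theta\|_1).$$

Hence $\|\hat\theta\|_1\le3r$ and $\|w\|_1\le4\sqrt r\|w\|$. Then (3) gives $\|w\|\lesssim\sqrt r\lambda$. The constraint is inactive, so $\hat g$ exists.

By Lemma 1, $\nabla f(\hat\theta)=\hat\Sigma w-X^\top\xi/n$ is the sum of a vector with entries $o(\lambda)$ and a vector of norm $O(\sqrt r\lambda)$. Only $O(r)$ of its entries can therefore exceed $\lambda/2$ in magnitude. ∎

Note that $\hat\theta$ vanishes outside $S$. Put $\Delta^k=\theta^k-\hat\theta$. Divide time into blocks of length $W=\lceil10n\ell\rceil$, and put $\eta=\gamma W\asymp1/(N\ell^4)$.

**Lemma 3.** *With probability at least $1-1/p$, every index is drawn in every complete block before time $p^2$, and the following hold for all $a<b\le p^2$, all $i$, and $z\in\{\hat\theta,\theta^a\}$:*

$$\sum_{k=a}^{b-1}\langle x_{j_k},\theta^k-z\rangle^2\lesssim\frac1n\sum_{k=a}^{b-1}\|X(\theta^k-z)\|^2+\ell^2\rho^2, \tag{7}$$

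$$\Big|\sum_{k=a}^{b-1}e_{k,i}\Big|\lesssim\ell\Big(\sum_{k=a}^{b-1}U_k^2\Big)^{1/2}+\ell^2\rho. \tag{8}$$

*Proof.* A given index is missed in a given block with probability at most $p^{-10}$.

We use this form of Freedman's inequality [15]. If $\zeta_k$ are martingale differences with $|\zeta_k|\le B$, and $0<t\le1/B$, then $\sum\zeta_k\le t\sum\mathbb E_k\zeta_k^2+10\ell/t$ with probability at least $1-p^{-10}$.

For (7), apply it to the centered summands with $B=C\ell\rho^2$ and $t=1/B$. For (8), apply it to $\pm e_{k,i}$, for which $B=C\ell\rho$ and $\mathbb E_ke_{k,i}^2\lesssim\ell U_k^2$, and take the best of the dyadic values of $t$ in $[1/(2pB),1/B]$. A union bound finishes the proof. ∎

The rest of this subsection is deterministic on the event of Lemma 3. Stop the run at any time $K\le p^2$, and let $I_s=[sW,(s+1)W)\cap[0,K)$. The last block may be incomplete. The *iterates of block $s$* are $\theta^k$ and $\theta^{k+1}$ for $k\in I_s$. We use the following quantities, all taken to be zero for $s<0$.

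- $D_s$ and $m_s$ are the largest values of $\|\theta-\hat\theta\|$ and $\|\theta-\theta^{sW}\|$ over the iterates of block $s$.
- $q_s^2=\omega^2+W^{-1}\sum_{k\in I_s}(u_k^2+U_k^2)$.
- $h_s$ is the largest value of $\gamma|\sum_{k\in I}e_{k,i}|$ over coordinates $i$ and intervals $I\subseteq I_s$.
- $V_s=\gamma\sum_{k\in I_s}\nu_k$ and $T_s=\eta\lambda+V_s$.

Let $\bar D=\max\{\|\hat\theta\|,\sqrt r\}\lesssim\sqrt r$. Lemmas 4–7 assume that $D_s\le3\bar D$ for every block of the stopped run.

**Lemma 4.** *We have $q_s\lesssim\sqrt\ell\,(m_s+m_{s-1}+\ell\omega)$ and $h_s\lesssim\eta\ell q_s/\sqrt n$.*

*Proof.* Let $z=\theta^{(s-1)W}$, or $z=0$ if $s=0$. By (4) and (7),

$$Y:=\sum_{t\in I_{s-1}\cup I_s}\langle x_{j_t},\theta^t-z\rangle^2\lesssim W(m_s+m_{s-1}+\ell\omega)^2.$$

During block $s$, each $\phi_j^k$ equals $z$ or equals $\theta^t$ for some $t\in I_{s-1}\cup I_s$ with $j_t=j$. A stored point enters at most one $u_k$ before it is overwritten. Therefore

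$$\sum_{k\in I_s}u_k^2\le4Y,\qquad U_k^2\le\frac2n\|X(\theta^k-z)\|^2+\frac{2Y}n.$$

This gives the first claim. The second follows from (8), since $q_s\ge\omega$. ∎

**Lemma 5.** *Let $\mathcal D_s$ be the value of $\|\Delta\|^2$ at the start of block $s$ minus its value at the end. Then*

$$\rho V_s\le\mathcal D_s+C\eta\ell\,q_s\min\{\rho,\ \sqrt r+\gamma pq_s\}.$$

*Proof.* By (5),

$$d_k=-\gamma\big(\hat\Sigma\Delta^k+e_k+\lambda(g^{k+1}-\hat g)+\nu_kg^{k+1}\big). \tag{9}$$

Insert this into $\|\Delta^{k+1}\|^2=\|\Delta^k\|^2+2\langle d_k,\Delta^{k+1}\rangle-\|d_k\|^2$. We use three facts:

- $\langle g^{k+1}-\hat g,\Delta^{k+1}\rangle\ge0$, by monotonicity;
- $\nu_k\langle g^{k+1},\Delta^{k+1}\rangle\ge\nu_k\rho/2$, by Lemma 2;
- $\langle\hat\Sigma\Delta^k,\Delta^{k+1}\rangle\ge-\frac14d_k^\top\hat\Sigma d_k\ge-\frac12\|d_k\|^2-C\ell^2\omega^2$, by (4).

Since $\ell^2\omega^2\le q_s$, they give

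$$\gamma\rho\nu_k\le\|\Delta^k\|^2-\|\Delta^{k+1}\|^2+C\gamma q_s+\mathcal N_k,\qquad\mathcal N_k=-2\gamma\langle e_k,\Delta^{k+1}\rangle-\tfrac12\|d_k\|^2.$$

We bound $\mathcal N_k$ in two ways. First, $\mathcal N_k\le4\gamma\rho\|e_k\|_\infty$. By (6), this sums over the block to $O(\eta\rho\sqrt\ell\,q_s)$.

Second, $\mathcal N_k\le2\gamma|\langle e_k,\Delta^k\rangle|+2\gamma^2\|e_k\|^2$. By (6), the last term sums to $O(\eta\gamma p\ell q_s^2)$. Also

$$|\langle e_k,\Delta^k\rangle|\le|u_k|\,|\langle x_{j_k},\Delta^k\rangle|+U_k\|X\Delta^k\|/\sqrt n.$$

By Cauchy–Schwarz, (4) and (7), this sums to $O(Wq_s\sqrt r)$. ∎

The next two lemmas rest on a coordinatewise estimate. Lemma 1 lets us write $\hat\Sigma\Delta^t=\Delta^t+\alpha^t+\beta^t$, where

$$\|\alpha^t\|_\infty\le\bar\alpha:=C\ell\sqrt{r/n}\le\lambda/4,\qquad\|\beta^t\|\le(1-\sigma)\|\Delta^t\|+C\ell\omega. \tag{10}$$

When $\Sigma=I$ we take $\sigma=1$.

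Fix $a\le k$ and a coordinate with $\Delta_i^k>0$; the negative case is symmetric. Let $a'$ be the last time in $[a,k]$ with $\Delta_i^{a'}\le0$, or $a'=a$ if there is none. For $a'\le t<k$ we have $g_i^{t+1}\ge\hat g_i$. If $i\notin S$, we even have $g_i^{t+1}=1\ge\hat g_i+\frac12$. Unrolling (9) with weights $\pi_t=(1-\gamma)^{k-1-t}$ gives

$$\Delta_i^k\le(1-\gamma)^{k-a'}\Delta_i^{a'}+\gamma\sum_{t=a'}^{k-1}\pi_t\big(|\beta_i^t|-e_{t,i}+c_{t,i}\big),\qquad c_{t,i}=\begin{cases}\bar\alpha+\nu_t,&i\in S,\\-\lambda/4-\nu_t,&i\notin S.\end{cases} \tag{11}$$

The weights increase and are at most one. By summation by parts, the terms $e_{t,i}$ contribute at most the sum of $h_s$ over the blocks involved.

To pass from coordinates to norms, we use that for $z\ge0$ and $h\ge0$,

$$|w_i|\le z_i+h\ \text{ for all }i\quad\text{and}\quad\|w\|_1\le2\rho\quad\Longrightarrow\quad\|w\|\le\|z\|+\sqrt{2\rho h}. \tag{12}$$

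This follows by splitting $|w_i|$ into $(|w_i|-h)_+$ and $\min\{|w_i|,h\}$. Here the side constraint removes the factor $\sqrt p$ that would otherwise multiply $h$.

**Lemma 6.** *Let $a=s_0W\le k\le K$. With sums over $s\ge s_0$,*

$$\|\Delta^k\|\le(1-\gamma\sigma)^{k-a}\|\Delta^a\|+C\Big(\sqrt r\sum V_s+\eta\sum q_s+\ell\omega\Big).$$

*Proof.* By (10)–(12) and the triangle inequality, $\|\Delta^k\|\le y_k+\mathcal E$, where

$$y_k=(1-\gamma)^{k-a}\|\Delta^a\|+\gamma(1-\sigma)\sum_{t=a}^{k-1}\pi_t\|\Delta^t\|,$$

$$\mathcal E=C\ell\omega+\sqrt{|S|}\Big(\bar\alpha+\sum V_s\Big)+\Big(2\rho\sum h_s\Big)^{1/2}.$$

Then $y_{k+1}\le(1-\gamma\sigma)y_k+\gamma\mathcal E$, so $y_k\le(1-\gamma\sigma)^{k-a}\|\Delta^a\|+\mathcal E/\sigma$. To bound $\mathcal E$, note that $\sqrt r\,\bar\alpha\lesssim\ell\omega$, and that Lemma 4 gives $\rho\sum h_s\lesssim\ell\omega\cdot\eta\sum q_s$. ∎

**Lemma 7.** *There are numbers $\mu_s\ge0$ such that*

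$$m_s\lesssim\eta\,(D_s+\sqrt r\lambda+q_s+q_{s-1})+\sqrt r\,V_s+\ell\omega+\mu_s.$$

*If $\Sigma=I$, then $\mu_s\lesssim\ell\omega$. For general $\Sigma$, with sums over $s\ge s_0$,*

$$\sum\mu_s\lesssim\sqrt\ell\,\Big(D_{s_0}+\eta\sum(D_s+\ell\omega)\Big).$$

*Proof.* Operations on vectors in this proof are entrywise. Define

$$b_s=(|\theta^{sW}_{S^c}|-h_{s-1})_+,\qquad B_s=\gamma\sum_{t\in I_s}|\beta^t|,\qquad\mu_s=\|\min\{b_s,T_s/16\}\|.$$

Let $\theta^k$ be an iterate of block $s$. Summing (9) gives, for every $i$,

$$|\theta_i^k-\theta_i^{sW}|\le\gamma\sum_{t\in I_s}|\Delta_i^t|+B_{s,i}+h_s+3T_s.$$

For $i\notin S$, inequality (11) also gives

$$|\theta_i^k-\theta_i^{sW}|\le2b_{s,i}+2h_{s-1}+B_{s,i}+h_s.$$

Use the first bound on $S$ and the smaller of the two outside $S$, and apply (12). Lemma 4 gives $\sqrt{\rho(h_s+h_{s-1})}\lesssim\eta(q_s+q_{s-1})+\ell\omega$, and the bound on $m_s$ follows.

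Next we derive a recursion for $b_s$. Within one block, $\pi_t\ge1/2$. For a complete block and $i\notin S$, inequality (11) therefore gives

$$|\theta_i^{(s+1)W}|\le\big((1-\gamma)^W|\theta_i^{sW}|-T_s/8\big)_++B_{s,i}+h_s.$$

By Lemma 4, $h_{s-1}\lesssim\eta\ell^{3/2}\sqrt{r/n}$, which is at most $\eta\lambda/16$. Hence

$$b_{s+1}\le\big((1-\gamma)^Wb_s-T_s/16\big)_++B_s. \tag{13}$$

If $\Sigma=I$, then $\|B_s\|\lesssim\eta\ell\omega$. Since $b_0=0$ and $(1-\gamma)^W\le1-\eta/2$, we get $\mu_s\le\|b_s\|\lesssim\ell\omega$.

For general $\Sigma$, use the monotone norm $\|b\|_*=\sum_i(\sqrt i-\sqrt{i-1})|b|_{(i)}$, where the magnitudes are sorted in decreasing order. It satisfies $\|b\|\le\|b\|_*\le\sqrt{1+\ell}\,\|b\|$. For $b\ge0$, the vectors $\min\{b,T\}$ and $(b-T)_+$ are ordered alike, so their norms add up to $\|b\|_*$. Thus (13) gives

$$\mu_s\le\|b_s\|_*-\|b_{s+1}\|_*+\|B_s\|_*.$$

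For the last block we use $\mu_s\le\|b_s\|_*$ instead. Now sum, using $\|b_{s_0}\|\le D_{s_0}$ and $\|B_s\|\lesssim\eta(D_s+\ell\omega)$. ∎

**Proof of Theorem 1.**

**1. The induction.** Group the blocks into stages of $J=\lceil4/(\sigma\eta)\rceil+2$ blocks, so that $\eta J\asymp1$. For stage $t=0,1,\dots$, put

$$D=\max\{2^{-t}\bar D,\delta\},\qquad D'=D+\sqrt r\lambda,\qquad\bar m=\ell\eta D'+\ell^2\omega.$$

By (2), $\delta\le\sqrt r$. Hence $\ell^4\omega\le D\le\bar D$, $\ D'\lesssim\sqrt r$ and $D'\le2\ell D$. We claim that:

- $D_s\le2D$ throughout the stage;
- in case (b), $m_s\le\bar m$ throughout the stage;
- $D_s\le D/2$ on the last two blocks of the stage.

A stage has $O(1/\gamma)$ iterations, so the first claim implies the theorem.

Assume the claims for all earlier stages. Then $\|\Delta\|\le D$ at the start of the stage. The two preceding blocks have $D_s\le D$, and in case (b) also $m_s\le2\bar m$.

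Stop the run when one of the first two claims first fails, or else at the end of the stage or at time $p^2$. Since $\nu_k\langle g^{k+1},d_k\rangle\ge0$, equations (5) and (6) give

$$\|d_k\|^2\le2\gamma\rho(\|v_k\|_\infty+\lambda)\lesssim\gamma\ell\rho^2=o(\omega^2).$$

The stopped stage therefore has $D_s\le3D$, and $m_s\le2\bar m$ in case (b). In particular, Lemmas 4–7 apply. With sums over the stopped stage, we will show that

$$\sqrt r\sum V_s+\eta\sum q_s\le(Cr/\rho+o(1))\,D. \tag{14}$$

Note that the terms $\mathcal D_s$ telescope, so $(\sqrt r/\rho)\sum\mathcal D_s\le\sqrt rD^2/\rho\le CrD/\rho$.

**2. Case (a).** Put $Q=\sum q_s$. Since $\eta\ell\sqrt r\asymp\ell^{-3}$, Lemma 5 gives

$$\sqrt r\sum V_s\le CrD/\rho+C\ell^{-3}Q.$$

By Lemma 4, $q_s\lesssim\sqrt\ell D$ on the stage and on the block before it. Summing Lemma 7 gives

$$\sum m_s\lesssim\sqrt\ell D+\sqrt r\lambda+\ell^{-3}Q+J\ell\omega.$$

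Summing Lemma 4 then gives

$$Q\lesssim\ell D+\sqrt{\ell r}\,\lambda+\ell^{-5/2}Q+J\ell^{3/2}\omega.$$

Absorb the term in $Q$ and use $J\asymp\ell^4\sqrt r$. Since $D\ge\delta$,

$$\ell^{-3}Q\lesssim\ell^{-2}D+\ell^{-5/2}\sqrt r\lambda+\ell^{5/2}\sqrt r\,\omega=o(D).$$

This proves (14).

**3. Case (b).** Here $\gamma p=N^2/\ell^5$. By Lemma 4, on the stage and on the block before it,

$$q_s\lesssim\bar q:=\sqrt\ell\,\bar m\asymp\ell^{-5/2}D'/N+\ell^{5/2}\omega.$$

Put $\Gamma=1+\gamma p\bar q/\sqrt r$. Since $N\le\sqrt r$, we have $\Gamma\lesssim N$. Lemma 5 and $\rho\ge r$ give

$$\sqrt r\,V_s\le(\sqrt r/\rho)\,\mathcal D_s+C\eta\ell\bar q\,\Gamma. \tag{15}$$

In this bound $\mathcal D_s\le2D_sm_s\lesssim\sqrt r\,\bar m$ and $\eta\ell\bar q\Gamma\lesssim\ell^{-5/2}\bar m$. Lemma 7 now yields $m_s\le(Cr/\rho+o(1))\bar m$. For large $C_1$ this is less than $\bar m$, so the second claim has not failed.

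Summing (15) bounds the left side of (14) by $CrD/\rho+C\ell\bar q\Gamma$. Finally,

$$\ell\bar q\,\Gamma\lesssim\ell^{-3/2}D'+\ell^{7/2}\omega+\ell^{-9}D'^2/\sqrt r+\ell N^2\omega^2/\sqrt r=o(D).$$

This proves (14).

**4. Closing the induction.** The constants above do not depend on $C_1$. For large $C_1$, Lemma 6 and (14) give

$$\|\Delta^k\|\le(1-\gamma\sigma)^{k-a}D+D/4,$$

where $a$ is the start of the stage. So the first claim has not failed either. On the last two blocks the right side is at most $(e^{-4}+\frac14)D\le D/2$, which is the third claim. ∎

### A.3 The lower bound

Assume the hypotheses of Theorem 2, and let $S_*$ be the support of $\theta^*$. Define

$$\mathcal B=\{\theta:\|\theta-\theta^*\|\le\sqrt r/10\},\qquad\varphi(x)=\frac{x^2}{1+x^2},\qquad\Phi(\theta)=\frac1r\sum_{i\in S_*}\varphi(\theta_i).$$

Then $|\varphi'|\le1$, $|\varphi''|\le2$, and $\Phi\ge2/5$ on $\mathcal B$.

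Suppose $\Phi(\theta^{k+1})\ge1/8$. Since $\varphi(1/4)=1/17$, at least $r/16$ indices in $S_*$ have $|\theta_i^{k+1}|\ge1/4$. By feasibility, at least $r/32$ of them satisfy

$$\tfrac14\le|\theta_i^{k+1}|\le64\kappa,\qquad|\theta_i^k|\le64\kappa. \tag{16}$$

For $a,b\ge0$, the difference quotient of $\varphi$ is $(a+b)/((1+a^2)(1+b^2))\in[0,1]$. Fix $c_1=c_1(\kappa)>0$ such that this quotient is at least $32c_1$ for $a\in[\frac14,65\kappa]$ and $b\in[0,65\kappa]$.

**Lemma 8.** *Outside a further event of probability at most $1/p$, the data satisfy the following.*

*(i) Every row has $\|x_{j,S_*}\|\le2\sqrt r$ and at least $cp$ entries of magnitude at least $3/c_1$.*

*(ii) For every feasible $\theta\notin\mathcal B$, at least $0.9n$ rows have $|\langle x_j,\theta-\theta^*\rangle|\ge\sqrt r/200$.*

*(iii) Every feasible $\theta$ has $\|\nabla f(\theta)-(\theta-\theta^*)\|_\infty=o(1)$.*

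*(iv) For all $\gamma$, $\lambda$ and $k$, we can write $\bar v_k=w_k+\zeta_k$ with both terms determined before step $k$. Here $\|w_k\|_1\le2\rho$, and $Z_k:=\|\zeta_k\|_\infty$ satisfies $Z_k\lesssim\ell\rho$ and $\mathbb EZ_k\le1$.*

*Proof.* Part (i) follows from Gaussian and binomial tail bounds, since $r\ge\ell^2$. Part (iii) follows from Lemma 1(i).

For (ii), the direction of $\theta-\theta^*$ is a unit vector $z$ with $\|z\|_1\le20\kappa\sqrt r$. Let $\psi:\mathbb R\to[0,1]$ be 20-Lipschitz, zero for $|x|\le1/20$ and one for $|x|\ge1/10$. Then $\mathbb E\psi(\langle x_j,z\rangle)\ge0.92$. By symmetrization and contraction, the expected uniform deviation of $\frac1n\sum_j\psi(\langle x_j,z\rangle)$ from its mean is $O(\sqrt{r\ell/n})$. By bounded differences, the deviation is below $0.02$ with probability at least $1-e^{-cn}$.

For (iv), the table update gives

$$\bar v_{k+1}=(1-\tfrac1n)\bar v_k+\tfrac1n\big(\nabla f(\theta^k)+e_k\big).$$

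So $\bar v_k$ is a convex combination of gradients at feasible points, plus $\frac1n\sum_{t<k}(1-\frac1n)^{k-1-t}e_t$. Apply (iii) to the first part. By (6), the second part has sup norm $O(\ell\rho)$. By Azuma's inequality, its expected sup norm is $O(\ell\rho\sqrt{\ell/n})=o(1)$. ∎

The next lemma is the main step. It says that iterations ending near $\theta^*$ can change the table only slightly.

**Lemma 9.** *Put $\bar u=\max\{1,\sqrt{r/(\gamma p)}\}$, and let $K\ge1$.*

*(i) If $\gamma\ge p^{-5}$, then $\ \mathbb E\sum_{k<K}|u_k|\,\mathbf 1\{\theta^{k+1}\in\mathcal B\}\lesssim\bar uK$.*

*(ii) If $\gamma p<r$, then $\ \mathbb P(\theta^K\in\mathcal B)\lesssim(\gamma+p^{-5})K$.*

*Proof.*

**1. The case $\gamma p\ge r$.** By (5), $|d_{k,i}|\ge\gamma(|v_{k,i}|-\Lambda_k)$. Sum this over the $cp$ large entries of $x_{j_k}$ and use $\|d_k\|_1\le2\rho$. Since $\rho/(\gamma p)\le\kappa$, we obtain

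$$\Lambda_k\ge(3/c_1)|u_k|-Z_k-C.$$

Soft thresholding gives $|\theta_i^{k+1}|-|\theta_i^k|\le\gamma\big(|v_{k,i}|-\Lambda_k\mathbf 1\{\theta_i^{k+1}\ne0\}\big)$. Whenever $\Phi(\theta^{k+1})\ge1/8$, it follows from (16) that

$$\Phi(\theta^{k+1})-\Phi(\theta^k)\le\gamma\big(2|u_k|+2\kappa+Z_k-c_1\Lambda_k\big)\le\gamma\big(C+2Z_k-|u_k|\big).$$

The nonnegative quantity $(\Phi(\theta^k)-1/8)_+$ starts at zero. Its increment obeys the same bound on these steps, and is at most zero on all others. Hence

$$\sum_{k<K}|u_k|\,\mathbf 1\{\Phi(\theta^{k+1})\ge1/8\}\le\sum_{k<K}(C+2Z_k).$$

Taking expectations proves (i) in this case.

**2. Preliminary bounds when $\gamma p<r$.** Now $\gamma\rho\le\omega^2$. We have $\Lambda_k\le\max\{\lambda,\|v_k\|_\infty\}\lesssim\ell\rho$, because a threshold above $\|v_k\|_\infty$ forces $\|\theta^{k+1}\|_1<\rho$. Thus $\|d_k\|_\infty\lesssim\ell\omega^2$. Define

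$$R_k=1+Z_k+\Lambda_k+\|d_k\|^2/(\gamma r).$$

Since $\|d_k\|^2\le2\rho\|d_k\|_\infty$, we have $\gamma R_k\lesssim\ell\omega^2$.

Take norms in (5) and use $\|x_{j_k}\|\gtrsim\sqrt p$. This gives

$$|u_k|\lesssim1+Z_k+\Lambda_k+\|d_k\|/(\gamma\sqrt p)\le R_k+\bar u\sqrt{R_k}.$$

Since $\gamma\bar u^2=r/p\le\omega^2$, we conclude that

$$|u_k|\lesssim\bar uR_k,\qquad\gamma u_k^2\lesssim\ell\omega^2R_k. \tag{17}$$

**3. A potential that the noise decreases.** Let $\epsilon=\min\{1/30,\ c_1/(4\kappa)\}$ and

$$\Psi(\theta)=\Phi(\theta)-\epsilon\|\theta\|^2/r-\tfrac14.$$

Then $\Psi(0)=-1/4$, and $\Psi\ge1/10$ on $\mathcal B$. On the feasible set $\|\nabla\Psi\|_1\lesssim1$, so one iteration changes $\Psi$ by $o(1)$.

Suppose $\Psi(\theta^k)\ge-1/10$. Then $\Phi(\theta^{k+1})\ge1/8$, $\ \|\theta^k\|\lesssim\sqrt r$ and $\|\nabla\Psi(\theta^k)\|\lesssim1/\sqrt r$. By (16) and (5),

$$\Phi(\theta^{k+1})\le\Phi(\theta^k-\gamma v_k)-c_1\gamma\Lambda_k,$$

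$$\|\theta^{k+1}\|^2\ge\|\theta^k\|^2-2\gamma\langle v_k,\theta^k\rangle-2\gamma\rho\Lambda_k+\|d_k\|^2.$$

Put $G_k=\langle\nabla\Psi(\theta^k),v_k\rangle$. Expanding $\Phi$ to second order gives

$$\Psi(\theta^{k+1})-\Psi(\theta^k)\le-\gamma G_k-\tfrac{c_1}2\gamma\Lambda_k-\epsilon\|d_k\|^2/r+\gamma^2\|v_{k,S_*}\|^2/r.$$

By Lemma 8(iv) and (17),

$$\gamma G_k^2+\gamma\|v_{k,S_*}\|^2/r\lesssim\gamma\,(\ell u_k^2+Z_k^2+\rho^2/r)\lesssim\ell^2\omega^2R_k.$$

For suitable constants $C$ and $c_2>0$, it follows that

$$\Psi(\theta^{k+1})-\Psi(\theta^k)\le z_k:=\gamma\big(-G_k+C(1+Z_k)-c_2R_k\big),\qquad z_k^2\lesssim\gamma\ell^2\omega^2R_k. \tag{18}$$

Also $|\mathbb E_kG_k|=|\langle\nabla\Psi(\theta^k),\nabla f(\theta^k)\rangle|\lesssim1$, by Lemma 8(iii).

**4. Summation.** Put $M=100\ell$, $\ F(x)=M^{-1}\log(1+e^{Mx})$ and $F_k=F(\Psi(\theta^k))$. The function $F$ is increasing. For $|Mz|\le1$,

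$$F(x+z)-F(x)=M^{-1}\log\big(1+F'(x)(e^{Mz}-1)\big)\le F'(x)(z+Mz^2).$$

By (2) and (18), $|Mz_k|\le1$ and $Mz_k^2\le c_2\gamma R_k/2$. So if $\Psi(\theta^k)\ge-1/10$, then

$$\mathbb E_kF_{k+1}\le F_k+C\gamma(1+Z_k)-\tfrac{c_2}2\gamma F'(\Psi(\theta^k))\,\mathbb E_kR_k.$$

If $\Psi(\theta^k)<-1/10$, then $F_{k+1}\le e^{-M/20}=p^{-5}$. Likewise $F_0\le p^{-5}$.

When $\theta^{k+1}\in\mathcal B$, we have $\Psi(\theta^k)\ge0$ and hence $F'(\Psi(\theta^k))\ge1/2$. Summing over $k$ gives

$$\tfrac1{10}\mathbb P(\theta^K\in\mathcal B)+\tfrac{c_2}4\gamma\,\mathbb E\sum_{k<K}R_k\mathbf 1\{\theta^{k+1}\in\mathcal B\}\lesssim(\gamma+p^{-5})K.$$

This proves (ii). Together with (17) it also proves (i). ∎

**Proof of Theorem 2.**

**1. Small step sizes.** Suppose $\gamma<\min\{r/p,\ 1/(nN_*)\}$. For small $c$, Lemma 9(ii) gives $\mathbb P(\theta^k\in\mathcal B)\le1/2$ for all $k\le cnN_*$, and the theorem follows.

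For every other step size, Lemma 9(i) applies. Moreover $\bar u/\sqrt r\le1/N_*$, because $N_*\le\sqrt r$ and $N_*^3\le p/n$.

**2. The table stays inaccurate.** Put $\chi(x)=\min\{1,200|x|/\sqrt r\}$ and

$$A_k=\sum_j\chi(\langle x_j,\phi_j^k-\theta^*\rangle),\qquad H(\theta)=\frac1n\sum_j\chi(\langle x_j,\theta-\theta^*\rangle).$$

The increment $a_k=A_{k+1}-A_k$ satisfies

$$|a_k|\le\min\{1,200|u_k|/\sqrt r\},\qquad\mathbb E_ka_k=H(\theta^k)-A_k/n. \tag{19}$$

By Lemma 8(ii), $H\ge0.9$ at feasible points outside $\mathcal B$. In particular $A_0\ge0.9n$. Put $a_k'=|a_k|\mathbf 1\{\theta^{k+1}\in\mathcal B\}$. Lemma 9(i) gives $\mathbb E\sum_{k<K}a_k'\lesssim K/N_*$.

That bound does not cover iterations that leave $\mathcal B$. To account for them, let $Y_k=A_k-\mathbf 1\{\theta^k\in\mathcal B\}$.

- If $\theta^k\in\mathcal B$, then $Y_{k+1}-Y_k=a_k+\mathbf 1\{\theta^{k+1}\notin\mathcal B\}\ge-a_k'$.
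- If $\theta^k\notin\mathcal B$, use $\mathbf 1\{\theta^{k+1}\in\mathcal B\}\le a_k'+1-a_k$ to get $Y_{k+1}-Y_k\ge2a_k-1-a_k'$. If also $Y_k\le0.4n$, then (19) gives $\mathbb E_ka_k\ge1/2$.

Thus $\mathbb E_k(Y_{k+1}-Y_k)\ge-\mathbb E_ka_k'$ whenever $Y_k\le0.4n$.

Let $Q_k=(0.4n-Y_k)_+$. Then $Q_0=0$, $\ 2Q_k\le n$, and

$$Q_{k+1}^2\le Q_k^2-2Q_k(Y_{k+1}-Y_k)+4.$$

For $K\le cnN_*$ with $c$ small, it follows that

$$\mathbb EQ_K^2\le CnK/N_*+4K\le(n/20)^2.$$

Hence $\mathbb EA_K\ge0.35n$.

**3. From the table to the iterates.** Iterating (19) over the last $3n$ steps gives

$$0.35n\le\mathbb EA_K\le e^{-3}n+\sum_{k=K-3n}^{K-1}\mathbb EH(\theta^k).$$

So the average of $\mathbb EH(\theta^k)$ over these steps is at least $1/10$. By (4), $H(\theta)\le1/20$ for every feasible $\theta$ with $\|\theta-\theta^*\|\le\sqrt r/5000$. Since $H\le1$ everywhere, the theorem follows. ∎

### A.4 Proof of the corollary

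Apply Theorem 1(a) if $N_*=\sqrt r$, and Theorem 1(b) otherwise. The assumption on $\lambda$ gives $\delta=o(\sqrt r\lambda)$ and $\log(1/\lambda)\le\ell$. The error is therefore at most $\sqrt r\lambda$ from pass $C\ell^6N_*$ until time $p^2$. By Markov's inequality, the conditional failure probability exceeds $0.01$ only on a set of data of probability $O(1/p)$. This gives the upper bound.

For the lower bound, Lemma 2 and $\lambda\le1/\ell$ show that $\|\theta^k-\hat\theta\|\le\sqrt r\lambda$ implies $\|\theta^k-\theta^*\|=o(\sqrt r)$. Settling after $P\le cN_*-3$ passes would then contradict Theorem 2 with $K=(P+3)n$. ∎
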